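# A Maximal Ergodic Estimate for the Singular Values of Toeplitz Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ergodic formula for the Toeplitz matrices $T_n(f)$ when the test function is the indicator of $(s,\infty)$, and we estimate the largest counting error over all sizes $n$. For a periodic Lipschitz symbol, real or complex, the thresholds $s$ at which this error exceeds $K$ form a set of measure at most $C\|f'\|_\infty/K$, where $C$ is an absolute constant. With one additional term, the estimate extends to absolutely continuous symbols. The order $1/K$ is optimal, and no modulus of continuity $\varpi$ with $\varpi(t)/t\to\infty$ as $t\to0$ can replace the Lipschitz condition.

## 1 Introduction

All symbols in this paper are functions on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\mu_1$ for the Lebesgue measure, and $\|\cdot\|_p$ for both the $L^p$-norm of a function and the Schatten norm of an operator. If $X$ is a Hermitian matrix, $N(X,s)$ is the number of its eigenvalues larger than $s$. If $g$ is a real symbol, $\nu_g$ is the image of $d\theta/2\pi$ under $g$. The letter $C$ stands for absolute constants, unless a dependence is indicated.

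A symbol $f$ with Fourier coefficients $f_k$ generates the matrices $T_n(f)=[f_{i-j}]_{i,j=0}^{n-1}$ and the operator $T(f)=[f_{i-j}]_{i,j\ge0}$. By the Avram–Parter theorem [1, 12], the singular values satisfy the *ergodic formula*
$$\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\sigma_j(T_n(f)))=\int F\,d\nu_{|f|},\qquad F\in C_c(\mathbb R).\tag{1}$$

Suppose that $f$ is bounded and $\sum|k||f_k|^2<\infty$. For $F(x)=G(x^2)$ with $G\in C^3$, Widom [16] found the limit of $n$ times the error in (1). For $G\in C^3_c$, Barbarino [2] gave an explicit $O(1/n)$ bound valid for every $n$. For compactly supported Lipschitz $F$ and $f\in C^k$, a bound of order $n^{-k/(k+3/2)}$ is proved in [11]. Indicator test functions are left open in [2]. They lead to the counting errors
$$E_n(f,s)=\#\{j:\sigma_j(T_n(f))>s\}-n\,\nu_{|f|}(s,\infty),\qquad E^*(f,s)=\sup_{n\ge1}|E_n(f,s)|.$$

Bounds for the eigenvalue counting error are available for symbols with special structure. For Hermitian banded matrices it is at most a constant times the bandwidth [18]. For smooth real symbols with one nondegenerate maximum and one nondegenerate minimum, it is bounded as a consequence of the asymptotics in [3, 6]. See [17] for Fisher–Hartwig symbols. A jump of the symbol produces an error of order $\log n$ [6, 9]. Sobolev [13] estimated Widom's limit, in the Wiener–Hopf setting, for test functions with an isolated Hölder singularity.

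The classical ergodic theorem comes with a maximal inequality, and we ask whether (1) does too. Can one discard a small set of thresholds, the same for all $n$, so that the counting error is bounded in terms of the size of $f'$ alone? Our main result shows that one can.

**Theorem 1.** *Let $f:\mathbb T\to\mathbb C$ be absolutely continuous. Then, for all $K,L>0$,*
$$\mu_1\{s>0:E^*(f,s)>K\}\le C\left(\frac LK+\int_{\{|f'|>L\}}|f'|\,d\theta\right).\tag{2}$$
*In particular, if $f$ is Lipschitz, the left-hand side is at most $C\|f'\|_\infty/K$.*

Thus, for Lipschitz $f$ and $\varepsilon>0$, there is a set of measure at most $\varepsilon$ such that
$$\left|\frac1n\sum_{j=1}^n\mathbf 1_{(s,t]}(\sigma_j(T_n(f)))-\nu_{|f|}(s,t]\right|\le\frac{C\|f'\|_\infty}{\varepsilon\,n}$$
for all $0<s<t$ outside that set and all $n\ge1$. The constant does not depend on the number of oscillations of $f$, its critical points, its zeros or its phase. We know of no earlier estimate with this uniformity.

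If $f'\in L^p$ with $1<p<\infty$, the choice $L=\|f'\|_pK^{1/p}$ bounds (2) by $C\|f'\|_pK^{1/p-1}$. For any absolutely continuous $f$, letting $K\to\infty$ and then $L\to\infty$ gives $E^*<\infty$ almost everywhere. For real $f$, the same statements hold for eigenvalues, since one may add a constant to make $f$ positive.

The Lipschitz estimate is sharp in two ways.

**Theorem 2.** *(a) For every integer $K\ge1$ there is a real symbol with $\|f'\|_\infty=1$ such that $E^*(f,\cdot)>K/3$ on an interval of length $1/(2K)$.*

*(b) Let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varpi(t)/t\to\infty$ as $t\to0$. There is a continuous, positive, nonconstant symbol with $|f(\theta)-f(\theta')|\le C_\varpi\,\varpi(|\theta-\theta'|)$ such that $E^*(f,s)=\infty$ for almost every $s$ in its range.*

Taking $\varpi(t)=t^{3/4}$ shows that the hypotheses on the symbol in [2, 16] do not suffice for indicators.

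In Section 3 we show that Widom's limit, viewed as a distribution, lies in the weak Hardy space $H^{1,\infty}$. The argument borrows the idea of measuring deviations from linearity at all scales from the theory of singular integrals on Lipschitz curves [5, 8]. In Section 4 we bound every $E_n$ by maximal functions of this distribution and of two finite measures. The tool there is a variant of the IMS localization used for Schrödinger operators. Section 5 proves Theorem 2.

## 2 Known results

### 2.1 Trace formulas

Part (a) of the next lemma is standard, and part (b) is a form of the estimate of Laptev and Safarov [10]. We write $F[\alpha,\beta,\beta]=\int_0^1(1-t)F''(\beta+t(\alpha-\beta))\,dt$ for the second divided difference.

**Lemma 1.** *Let $A$ be bounded and self-adjoint, and let $F$ be a polynomial.*

*(a) If $D$ is self-adjoint and of trace class, then*
$$\operatorname{Tr}[F(A+D)-F(A)]=\int_0^1\operatorname{Tr}[F'(A+tD)D]\,dt=\int F'\,d\zeta,$$
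*where $\zeta$ is a compactly supported real measure, independent of $F$, with total variation at most $\|D\|_1$.*

*(b) Let $V$ be an isometry and $B=V^*AV$. Suppose that $Y=AV-VB$ is Hilbert–Schmidt. Then*
$$\operatorname{Tr}[V^*F(A)V-F(B)]=\iint F[\alpha,\beta,\beta]\,d\kappa(\alpha,\beta),$$
*where $\kappa\ge0$ is compactly supported, independent of $F$, and satisfies $\iint h(\beta)\,d\kappa=\operatorname{Tr}[Yh(B)Y^*]$.*

*Proof of (b).* We have $A^mV-VB^m=\sum_{i+j=m-1}A^iYB^j$ and $V^*Y=0$. Hence
$$V^*A^mV-B^m=\sum_{i+j+k=m-2}B^iY^*A^jYB^k.$$
Take for $\kappa$ the joint spectral measure, at the vector $Y$, of left multiplication by $A$ and right multiplication by $B$ on the Hilbert–Schmidt class. ∎

For $F\in C^2$ we define these traces by the right-hand sides. Linear identities among them then pass from polynomials to $C^2$ by approximation.

### 2.2 Maximal functions

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For a finite measure $\nu$ it satisfies $\mu_1\{\mathcal M\nu>K\}\le C\|\nu\|/K$.

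Let $\xi$ be a compactly supported real distribution on $\mathbb R$, with Poisson integral $u$. For $\psi\in C_c^\infty(\mathbb R)$ put
$$S(s)^2=\iint_{|\lambda-s|<y}|\nabla u|^2\,d\lambda\,dy,\qquad \xi^*_\psi(s)=\sup_{y>0}\left|\left\langle\xi,\tfrac1y\psi\big(\tfrac{\cdot-s}y\big)\right\rangle\right|.$$

**Lemma 2** (cf. [7]). *If $\mu_1\{S>K\}\le a/K$ for all $K>0$, then $\mu_1\{\xi^*_\psi>K\}\le C_\psi a/K$ for all $K>0$.*

*Proof.* Let $u^*$ be the nontangential maximal function of $u$. Since $u\to0$ as $y\to\infty$, the Burkholder–Gundy inequality [4] gives
$$\int\min\{(u^*/K)^2,1\}\le C\int\min\{(S/K)^2,1\}\le Ca/K.$$
So $\sqrt{u^*}$ lies in weak $L^2$, where $\mathcal M$ is bounded. Now use the pointwise bound $\xi^*_\psi\le C_\psi(\mathcal M\sqrt{u^*})^2$ of Fefferman and Stein [14, Chapter III, §1]. ∎

### 2.3 Toeplitz operators and Widom's limit

The singular values of $T_n(f)$ lie between $\operatorname{dist}(0,\operatorname{conv}f(\mathbb T))$ and $\|f\|_\infty$ [16, Lemma 1.2]. For absolutely continuous $f$, this implies
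$$\mu_1\{s>0:E^*(f,s)\ne0\}\le\operatorname{diam}f(\mathbb T)\le\|f'\|_1.\tag{3}$$

From here to the end of Section 4.1, **$g$ is a real symbol with Lipschitz constant at most $1$**. For $z=\lambda+\mathrm iy$ with $y>0$, set $r=r_z=(g-z)^{-1}$. The usual bound for Poisson integrals gives
$$y\|r_z\|_2^2\le C\,\mathcal M\nu_g(s)\qquad\text{if }|\lambda-s|\le y.\tag{4}$$

Widom's limit for $g$ is
$$\mathcal W(F)=2\operatorname{Tr}[F(T(g))-T(F\circ g)].$$
By Lemma 1(b), $\mathcal W(F)=\langle\xi,F'\rangle$ for a compactly supported real distribution $\xi$. Put $\Lambda(z)=\mathcal W((\cdot-z)^{-1})$. The Poisson integral of $\xi$ is $u=\pi^{-1}\operatorname{Im}\mathcal W(\log(\cdot-z))$, so $|\nabla u|=|\Lambda|/\pi$. The following formula goes back to Szegő's strong limit theorem and to [15].

**Lemma 3.** *We have*
$$2\pi^2\Lambda(z)=\int_{\mathbb T}g'(x)r(x)\ \mathrm{p.v.}\!\int_{\mathbb R}r(x+t)\frac{dt}t\,dx.$$

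*Proof.* Split $\ell=\log(g-z)$ as $\ell_++\ell_-$, with frequencies $k\ge0$ and $k<0$ respectively. Then $T(g-z)^{-1}=T(e^{-\ell_+})T(e^{-\ell_-})$. The identity $\operatorname{Tr}[T(ab)-T(a)T(b)]=\sum_{k\ge1}ka_kb_{-k}$ yields
$$\operatorname{Tr}[T(g-z)^{-1}-T(r)]=\sum_{k\ge1}k\,\ell_kr_{-k}.$$
This equals $\Lambda(z)/2$ for large $|z|$ by power series, and for all $y>0$ by analyticity. Since $\int\ell'r=\int g'r^2=0$, we get
$$\Lambda=\sum_{k\in\mathbb Z}|k|\,\ell_kr_{-k}=\frac1{2\pi}\int_{\mathbb T}r\,\mathcal H(g'r),$$
where $\mathcal H$ is the Hilbert transform. It remains to use the antisymmetry of $\mathcal H$. ∎

## 3 Estimation of Widom's Limit

The goal of this section is the following result.

**Proposition 1.** *For every $\psi\in C_c^\infty(\mathbb R)$ and $K>0$, we have $\mu_1\{\xi^*_\psi>K\}\le C_\psi/K$.*

### 3.1 An estimate on one interval

Fix a real $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_2=1$. For a real $1$-Lipschitz function $G$ on $[0,1]$ and $0<\epsilon\le1$, define
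$$q(G,\epsilon)=\epsilon\int_{\mathbb R}\ \inf_{m\in\mathbb R}\sum_{\psi\in\{\phi,\phi'\}}\left|\int_0^1\frac{(G'(u)-m)\psi(u)}{G(u)-\lambda-\mathrm i\epsilon}\,du\right|^2d\lambda.$$
Let $G_j$ be the piecewise linear interpolant of $G$ at the multiples of $2^{-j}$, and put
$$D_j(G)=\int_0^1|G_j'|^{3/2}-|G(1)-G(0)|^{3/2}\ge0.$$

**Lemma 4.** *If $l$ is the integer with $2^{-l}\le\epsilon<2^{1-l}$, then*
$$q(G,\epsilon)\le C\epsilon^{1/12}D,\qquad\text{where }D=\sum_{j\ge l}2^{l-j}D_j(G).$$

*Proof.* Write $z=\lambda+\mathrm i\epsilon$. First take $m=0$. The inner integral is then
$$-\int_0^1\psi'(u)\int_{G(0)}^{G(u)}\frac{dx}{x-z}\,du.$$
The Cauchy transform is bounded on $L^2$, so
$$q\le C\epsilon.\tag{5}$$

From now on, take $m=G(1)-G(0)$, and set
$$\Delta_j=|G_j'-m|,\qquad\Delta=\sum_{j\ge l}2^{l-j-1}\Delta_j,\qquad\gamma=\int_0^1\Delta.$$
The function $\Psi(t)=t^2(|m|+t)^{-1/2}$ is convex for $t\ge0$. Taylor's formula for $|t|^{3/2}$ at $m$, together with $\int G_j'=m$, gives $D_j\ge\frac38\int\Psi(\Delta_j)$. Hence $\int\Psi(\Delta)\le CD$. By Jensen's inequality and the bound $|m|+\Delta\le3$,
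$$\gamma^2\le C(|m|+\gamma)^{1/2}D,\qquad\gamma^2\le\int\Delta^2\le CD.\tag{6}$$

Let $e=G-G_l$. Each difference $G_j-G_{j-1}$ is a union of tents, so $|G_j-G_{j-1}|\le2^{-j}(\Delta_j+\Delta_{j-1})$ almost everywhere. Summing over $j>l$ gives $|e|\le3\epsilon\Delta$. Integrating by parts the term that contains $e'$, we obtain
$$\int\frac{(G'-m)\psi}{G-z}=\int\frac{v_1}{G-z}+\epsilon\int\frac{v_2}{(G-z)^2}.$$
Here $v_1=(G_l'-m)\psi-e\psi'$ and $v_2=eG'\psi/\epsilon$ are real and bounded in modulus by $C\Delta$. For real $a,b$, residues give
$$\int\frac{d\lambda}{(a-z)(b-\bar z)}=\frac{2\pi}{2\epsilon+\mathrm i(a-b)},\qquad\int\frac{d\lambda}{(a-z)^2(b-\bar z)^2}=\frac{4\pi}{(2\epsilon+\mathrm i(a-b))^3}.$$
Since $v_1$ is real, only the real part of the first kernel contributes. Therefore
$$q\le C\iint\Delta(u)\Delta(u')\,\frac{\epsilon^2}{\epsilon^2+(G(u)-G(u'))^2}\,du\,du'.\tag{7}$$

We also have $|G(u)-G(0)-mu|\le2\gamma+\epsilon$. So, if $m\neq0$, the integral in $u$ of the kernel in (7) is at most $C(\gamma+\epsilon)/|m|$, uniformly in $u'$. There are three cases.

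- If $\gamma\ge\epsilon^{1/3}$, then (5) and (6) give $q\le C\epsilon^{1/3}\gamma^2\le C\epsilon^{1/3}D$.
- If $\gamma<\epsilon^{1/3}$ and $|m|\ge\epsilon^{1/6}$, then Schur's test in (7) gives $q\le C\epsilon^{1/6}\int\Delta^2\le C\epsilon^{1/6}D$.
- Otherwise $|m|+\gamma\le2\epsilon^{1/6}$, and (7) and (6) give $q\le C\gamma^2\le C\epsilon^{1/12}D$. ∎

### 3.2 Summation over scales

For a function $Q$ on the upper half-plane, put
$$\|Q\|_*^2=\iint_{y>0}\frac{|Q(z)|^2}{\|r_z\|_2^2}\,d\lambda\,dy.$$

**Lemma 5.** $\|\Lambda\|_*\le C$.

*Proof.* The function $w(t)=\int\phi(u)\phi(u+t)\,du$ is even, supported in $(-1,1)$, and satisfies $|w|\le w(0)=1$. Insert
$$\frac1t=\frac{w(t/y)}t-\int_y^\infty w'(t/h)\frac{dh}{h^2}$$
in Lemma 3. This is legitimate because convolution with $\mathrm{p.v.}\,w(t/R)/(\pi t)$ converges strongly to $\mathcal H$ on $L^2(\mathbb T)$ as $R\to\infty$. We obtain a splitting $2\pi^2\Lambda=\Lambda_0+\Lambda_1$ into small and large scales.

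*Small scales.* Write $\delta_tv=v(\cdot+t)-v$. Pairing $t$ with $-t$ gives
$$|\Lambda_0(z)|\le\int_0^1\left|\int_{\mathbb T}\delta_{\tau y}g'(x)\,r(x)\,r(x+\tau y)\,dx\right|\frac{d\tau}\tau.$$
Split $g=g^\flat+g^\sharp$, where $g^\flat$ has Fourier coefficients $e^{-k^2y^2}g_k$, and integrate by parts in the term with $g^\sharp$. We have $|r(x+\tau y)|\le2|r(x)|$ and $|r'|\le|r|/y$. So the inner integral is at most $C\int|r|^2b$, where
$$b=|\delta_{\tau y}(g^\flat)'|+y^{-1}|\delta_{\tau y}g^\sharp|.$$

By Cauchy–Schwarz, $(\int|r|^2b)^2\le\|r\|_2^2\int|r|^2b^2$. Also $\int|r(x)|^2\,d\lambda=\pi/y$. By Plancherel and the inequality $|e^{\mathrm ix}-1|^2\le2|x|$, the squared $*$-norm of the inner integral is therefore at most
$$C\int_0^\infty\|b\|_2^2\,\frac{dy}y\le C\tau\|g'\|_2^2\int_0^\infty\left(e^{-2v^2}+\frac{(1-e^{-v^2})^2}{v^2}\right)dv\le C\tau.$$
Minkowski's inequality gives $\|\Lambda_0\|_*\le C$.

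*Large scales.* Put $\langle v,\psi\rangle_{x,h}=\int_0^1v(x+hu)\psi(u)\,du$. We use both expressions
$$w'(t)=\int\phi(u)\phi'(u+t)\,du=-\int\phi'(u)\phi(u+t)\,du.$$
With $h=y/\epsilon$, they give $\Lambda_1=-\frac12\int_0^1\Lambda^\epsilon\,d\epsilon/\epsilon$, where
$$\Lambda^\epsilon(z)=\int_{\mathbb T}\Big(\langle g'r,\phi\rangle_{x,h}\langle r,\phi'\rangle_{x,h}-\langle g'r,\phi'\rangle_{x,h}\langle r,\phi\rangle_{x,h}\Big)\,dx.$$
The integrand is unchanged if $g'$ is replaced by $g'-m$, and $m$ may depend on $x,h,z$. Moreover, $\int_{\mathbb T}|\langle r,\psi\rangle_{x,h}|^2dx\le C\|r\|_2^2$ for $\psi=\phi,\phi'$. Cauchy–Schwarz and rescaling now yield
$$\|\Lambda^\epsilon\|_*^2\le C\int_0^\infty\int_{\mathbb T}q(G_{x,h},\epsilon)\,dx\,\frac{dh}h,\qquad G_{x,h}(u)=\frac{g(x+hu)}h.$$

Let $J(h)=\int_{\mathbb T}|\delta_hg/h|^{3/2}$, so that $0\le J\le2\pi$. Then $\int_{\mathbb T}D_j(G_{x,h})\,dx=J(2^{-j}h)-J(h)$. The integral of this nonnegative quantity against $dh/h$ telescopes, and is at most $2\pi j\log2$. Lemma 4 thus gives
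$$\|\Lambda^\epsilon\|_*^2\le C\epsilon^{1/12}(1+|\log\epsilon|).$$
Minkowski's inequality gives $\|\Lambda_1\|_*\le C$. ∎

*Proof of Proposition 1.* By (4), Fubini's theorem and Lemma 5,
$$\int_{\{\mathcal M\nu_g\le K\}}S^2\,ds\le C\iint_{\{y\|r_z\|_2^2\le CK\}}y\,|\Lambda|^2\,d\lambda\,dy\le CK.$$
Also $\mu_1\{\mathcal M\nu_g>K\}\le C/K$. Chebyshev's inequality gives $\mu_1\{S>K\}\le C/K$, and Lemma 2 applies. ∎

## 4 Maximal Estimation

### 4.1 Real Lipschitz symbols

We allow a diagonal perturbation concentrated near the two corners of the matrix. It will later absorb the phase of a complex symbol. Let $(\omega_j)_{j\ge0}$ be real numbers with
$$|\omega_j|\le\frac1{j+1},\qquad\sum_j|\omega_j|\le3,\tag{8}$$
and put $\Omega_n=\operatorname{diag}(\omega_j+\omega_{n-1-j})_{j=0}^{n-1}$.

**Proposition 2.** *For every $K>0$,*
$$\mu_1\Big\{s\in\mathbb R:\sup_n\big|N(T_n(g)+\Omega_n,s)-n\nu_g(s,\infty)\big|>K\Big\}\le C/K.$$

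*Proof.* Fix $n$ and $s$, and put $y=1/n$ and $z=s+\mathrm iy$. Identify $\ell_2(\mathbb Z)$ with $L^2(\mathbb T)$. Let $A=[g_{j-k}]$ be multiplication by $g$, and put $R=(A-z)^{-1}$ and $\mathbf A=A\oplus A$.

*Step 1: two overlapping half-lines.* Let $\mathcal K=\ell_2(\{j\ge0\})\oplus\ell_2(\{j<n\})$. On this space define
$$\Theta=\operatorname{diag}(\omega_j)_{j\ge0}\oplus\operatorname{diag}(\omega_{n-1-j})_{j<n},\qquad X=P_{\mathcal K}\mathbf AP_{\mathcal K}+\Theta.$$
After the reflection $j\mapsto n-1-j$, the second summand of $X$ is the transpose of the first. By Lemma 1(a),
$$\operatorname{Tr}[F(X)-P_{\mathcal K}F(\mathbf A)P_{\mathcal K}]=\langle\xi+\zeta,F'\rangle,\tag{9}$$
where the measure $\zeta$ has total variation at most $6$ and **does not depend on $n$**.

*Step 2: a slow rotation.* Fix a smooth $\chi:\mathbb R\to[0,\pi/2]$, equal to $0$ on $(-\infty,1/3]$ and to $\pi/2$ on $[2/3,\infty)$. Let $\Phi=\operatorname{diag}(\chi(j/n))_{j\in\mathbb Z}$, and define isometries
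$$Up=(\cos\Phi\,p,\,-\sin\Phi\,p),\qquad Vp=(\sin\Phi\,p,\,\cos\Phi\,p).$$
Let $P_n$ be the projection onto $\mathbb C^n=\ell_2(\{0\le j<n\})$. Checking each site $j$ shows that $\mathcal K=U\mathbb C^n\oplus V\ell_2(\mathbb Z)$. In this decomposition,
$$X=\begin{pmatrix}P_nBP_n&P_nZ\\Z^*P_n&B\end{pmatrix}+\Theta,\qquad B=U^*\mathbf AU=V^*\mathbf AV,\qquad Z=U^*\mathbf AV.$$
Comparing entries gives
$$B-A\pm\mathrm iZ=e^{\mp\mathrm i\Phi}[A,e^{\pm\mathrm i\Phi}].$$

The operator $e^{\pm\mathrm i\Phi}$ is a combination of the identity, the Riesz projection and a finite-rank convolution. Summation by parts bounds its convolution kernel by $C|t|^{-1}(1+n|t|)^{-2}$ for $0<|t|\le\pi$. As $g$ is $1$-Lipschitz, the commutator is an integral operator with kernel bounded by $C(1+n|\theta-\theta'|)^{-2}$. Hence $Z$ is Hilbert–Schmidt, and
$$\|B-A\|+\|Z\|\le C/n,\qquad\|ZR\|_2^2\le C\|r\|_2^2/n.\tag{10}$$

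*Step 3: decoupling.* The operator $\Theta-(\Omega_n\oplus0)$ acts on each site separately. Let $e_j$ be its norm at site $j$. The rotation varies only for $n/3<j<2n/3$, so (8) gives $e_j\le C/n$ for all $j$, and $\sum e_j\le C$. Moreover,
$$\pm\begin{pmatrix}0&P_nZ\\Z^*P_n&0\end{pmatrix}\le\frac1n\oplus nZ^*Z.$$
Thus, for an absolute constant $c$, we have $X_-\le X\le X_+$, where
$$X_\pm=(T_n(g)+\Omega_n\pm c/n)\oplus(B\pm D),\qquad D=nZ^*Z+\operatorname{diag}(e_j).$$
The differences $X-X_\pm$ are of trace class.

By (10), $\|D\|\le C/n$ and $\|D^{1/2}R\|_2^2\le C\|r\|_2^2$. For $|t|\le1$, the resolvent identity writes $(B+tD-z)^{-1}$ as $R$ times an operator of norm at most $C$. Using (4), we obtain
$$y\|D^{1/2}(B+tD-z)^{-1}\|_2^2+\|Z(B-z)^{-1}\|_2^2\le C\,\mathcal M\nu_g(s).\tag{11}$$

*Step 4: comparison of traces.* Every diagonal entry of $U^*F(\mathbf A)U$ equals $\int F\,d\nu_g$. So (9) can be written as
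$$\begin{aligned}\langle\xi+\zeta,F'\rangle={}&\operatorname{Tr}[F(X)-F(X_\pm)]+\Big(\operatorname{Tr}F(T_n(g)+\Omega_n\pm c/n)-n\int F\,d\nu_g\Big)\\&+\operatorname{Tr}[F(B\pm D)-F(B)]+\operatorname{Tr}[F(B)-V^*F(\mathbf A)V].\end{aligned}\tag{12}$$

Fix smooth nondecreasing functions $\rho_\pm$, where $\rho_-$ rises from $0$ to $1$ on $[-c-1,-c]$ and $\rho_+$ does so on $[c,c+1]$. We apply (12) to $F_\pm(x)=\rho_\pm(n(x-s))$, with the matching sign. These functions satisfy
$$0\le F_\pm'(x)\le\frac{Cy}{|x-z|^2},\qquad|F_\pm[\alpha,\beta,\beta]|\le\frac C{|\beta-z|^2}.$$
For the second bound, use $|F_\pm''|\le Cn^2$ when $|\beta-s|\le2(c+1)/n$. Otherwise $F_\pm'(\beta)=0$, and $F_\pm(\alpha)\ne F_\pm(\beta)$ forces $|\alpha-\beta|\ge|\beta-s|/2$.

Since $\mathbf AV-VB=UZ$, Lemma 1 and (11) bound the last two terms of (12) in modulus by $C\mathcal M\nu_g(s)$. By Lemma 1(a), the first term is nonnegative for the sign $-$ and nonpositive for the sign $+$. The choice of $\rho_\pm$ also ensures that
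$$\operatorname{Tr}F_+(T_n(g)+\Omega_n+c/n)\le N(T_n(g)+\Omega_n,s)\le\operatorname{Tr}F_-(T_n(g)+\Omega_n-c/n),$$
and that $n|\int F_\pm\,d\nu_g-\nu_g(s,\infty)|\le C\mathcal M\nu_g(s)$. Altogether,
$$\big|N(T_n(g)+\Omega_n,s)-n\nu_g(s,\infty)\big|\le\xi^*_{\rho_+'}(s)+\xi^*_{\rho_-'}(s)+C\mathcal M|\zeta|(s)+C\mathcal M\nu_g(s).$$
The right-hand side does not depend on $n$. Proposition 1 and the Hardy–Littlewood inequality complete the proof. ∎

### 4.2 Complex absolutely continuous symbols

*Proof of Theorem 1.* By scaling, assume $L=1$. Put $\tau=\int_{\{|f'|>1\}}|f'|$. Since $K$ is arbitrary, it suffices to bound the measure of $\{E^*>3K\}$ by $C(1/K+\tau)$. By (3), we may assume that $1/K+\tau$ is smaller than any prescribed absolute constant. Choose an integer $k\ge1$ with
$$k\le(1/K+\tau)^{-1}\le2k.$$
We show that $E^*\le3k$ outside a set of measure $C/k$.

*Step 1: Lipschitz truncation.* Let $O=\{\mathcal Mf'>2\}$, using the uncentred maximal function on $\mathbb T$. This set is open and $\mu_1(O)\le C\tau\le C/k$. In particular, we may assume $O\ne\mathbb T$.

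Let $v$ agree with $f$ outside $O$ and be linear on each component of $O$. Put $d=\operatorname{dist}(\cdot,\mathbb T\setminus O)$. Then $v$ is $2$-Lipschitz, $|f-v|\le4d$, and $d\le C/k$.

*Step 2: removing the phase.* Put $T=T_n(|f|)$ and $P_n^\perp=I-P_n$. For $p\in\mathbb C^n$, viewed as a trigonometric polynomial,
$$\|T_n(f)p\|^2-\|Tp\|^2=\|P_n^\perp(|f|p)\|^2-\|P_n^\perp(fp)\|^2.\tag{13}$$

Let $m_j=\min(j+1,n-j)$, and suppose that $p$ is supported where $m_j>m$. Multiplication by a trigonometric polynomial of degree $m$ then keeps $p$ in $\mathbb C^n$. By Jackson's approximation theorem, $\|P_n^\perp(vp)\|\le C\|p\|/m$.

Let $\mathcal V$ be the space of vectors supported where $m_j>k$. Its codimension is at most $2k$. Split $p\in\mathcal V$ into pieces $p^{(i)}$ supported where $2^ik<m_j\le2^{i+1}k$. By Cauchy–Schwarz,
$$\|P_n^\perp(vp)\|^2\le\frac C{k^2}\sum_{i\ge0}2^{-3i/2}\|p^{(i)}\|^2\le\frac Ck\langle\Omega_np,p\rangle,$$
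where $\Omega_n$ is built from $\omega_j=k^{1/2}(k+j)^{-3/2}$. This sequence satisfies (8). The same bound holds with $|v|$ in place of $v$.

Put $Q=T_n(d)+\Omega_n$, so that $0\le Q\le C/k$. Both $|f-v|^2$ and $(|f|-|v|)^2$ are at most $Cd/k$. Hence, on $\mathcal V$, the modulus of (13) is at most $\frac Ck\langle Qp,p\rangle$. For a suitable absolute $C_1$ and all $s\ge C_1/k$, we therefore have $Q\le s$ and, by the min-max principle,
$$N(T^2-sQ,s^2)-2k\le\#\{j:\sigma_j(T_n(f))>s\}\le N(T^2+sQ,s^2)+2k.\tag{14}$$

*Step 3: removing the squares.* From $T^2-s^2\ge2s(T-s)$ we get $N(T^2-sQ,s^2)\ge N(T-Q,s)$.

By Schur complements, $N(T^2+sQ,s^2)$ is the number of positive eigenvalues of the left-hand matrix in
$$\begin{pmatrix}-s&T\\T&Q-s\end{pmatrix}\le\begin{pmatrix}Q-s&T\\T&Q-s\end{pmatrix}.$$
The right-hand matrix is unitarily equivalent to $(Q-s+T)\oplus(Q-s-T)$, whose second summand is nonpositive. Thus $N(T^2+sQ,s^2)\le N(T+Q,s)$.

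*Step 4: conclusion.* The functions $g_\pm=|v|\pm5d$ are $7$-Lipschitz, with $g_-\le|f|-d$ and $|f|+d\le g_+$. So (14) gives
$$N(T_n(g_-)-\Omega_n,s)-2k\le\#\{j:\sigma_j(T_n(f))>s\}\le N(T_n(g_+)+\Omega_n,s)+2k.$$
The sets $\{g_\pm>s\}$ and $\{|f|>s\}$ coincide unless $s\in[\inf_Ig_-,\sup_Ig_+]$ for some component $I$ of $O$. These intervals have total length at most $C\mu_1(O)\le C/k$.

Discard these intervals and $(0,C_1/k)$. Discard also the two exceptional sets that Proposition 2 gives at level $k$ for $g_\pm/7$ and $\pm\omega/7$, dilated by $7$. The discarded set has measure at most $C/k$, and $E^*\le3k$ outside it. ∎

## 5 Sharpness

*Proof of Theorem 2(a).* Let $f=(1+\cos K\theta)/K$. Then $T_K(f)=I/K$. For $1/K<s<3/(2K)$, no singular value of this matrix exceeds $s$, whereas $K\nu_f(s,\infty)>K/3$. ∎

For part (b) we use dithered quantization. It concentrates the distribution of a symbol on a lattice while barely changing $T_n$.

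**Lemma 6.** *Let $g$ be a positive, nonconstant, $L$-Lipschitz symbol with range $J$, and let $k\ge1$. For all large $n$ there are positive symbols $h^{(n)}$, with Lipschitz constants bounded in $n$, such that $\|h^{(n)}-g\|_\infty\to0$ and*
$$\mu_1\{s\in J:|E_n(h^{(n)},s)|\le k\}<2^{-k}.$$

*Proof.* We will fix, in this order, a small $\eta$, a large $K$, a large $a\ge1$ and a large integer $b$. Let $\Sigma(t)=j$ for $|t-j|\le\frac12-\eta$, $j\in\mathbb Z$, and let $\Sigma$ be linear in between. Since $\Sigma(t)-t$ is odd and $1$-periodic,
$$\int_{-1/2}^{1/2}\Sigma(t+u)\,du=t.$$
Let $\operatorname{tri}$ be a $2\pi$-periodic triangle wave with range $[-\frac12,\frac12]$ and slopes $\pm1/\pi$. With $\delta=a/n$, set
$$h=h^{(n)}=\delta\,\Sigma\big(g/\delta+\operatorname{tri}(bn\theta)\big).$$
Then $|h-g|\le\delta$, and $h$ has Lipschitz constant at most $(L+ab)/(2\eta)$.

On each period of $\operatorname{tri}(bn\theta)$, the mean of $h-g$ is at most $CL/(\eta bn)$ in modulus. For $p\in\mathbb C^n$ we have $\|(|p|^2)'\|_1\le2n\|p\|_2^2$. Hence, for large $b$,
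$$\|T_n(h-g)\|\le\frac{C(L/\eta+a)}{bn}\le\frac1n.$$
For $b\ge2\pi L$, the argument of $\Sigma$ is monotone on each half-period, with slope comparable to $bn$. Therefore $\nu_h(\mathbb R\setminus\delta\mathbb Z)\le C\eta$.

Call $s$ *good* if $s\pm1/n\in J$, $E^*(g,s\pm1/n)\le K$ and $|E_n(h,s)|\le k$. By Theorem 1, the first two conditions exclude a subset of $J$ of measure at most $2/n+CL/K$.

Let $s<s'$ be good points in one cell $I=(j\delta,(j+1)\delta)$. The number of eigenvalues of $T_n(h)$ in $(s,s']$ is at most $n\nu_h(I)+2k$. It is also at least the number of eigenvalues of $T_n(g)$ in $(s+1/n,s'-1/n]$. Since $\nu_g\ge\mu_1/(\pi L)$ on $J$, we obtain
$$\frac{n(s'-s)-2}{\pi L}-2K\le n\nu_h(I)+2k.$$
At most $n\mu_1(J)/a+2$ cells meet $J$. Summing over them, the good points have measure at most
$$CL\eta+C_{L,K,k}\big(\mu_1(J)/a+2/n\big).$$
Choosing the parameters in the stated order, and then $n$ large, proves the lemma. ∎

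*Proof of Theorem 2(b).* Start from $f^{(0)}=2+\cos\theta$. Let $f^{(k)}$ be given by Lemma 6 with $g=f^{(k-1)}$ and a large $n=n_k$.

The increment $f^{(k)}-f^{(k-1)}$ has Lipschitz constant bounded independently of $n_k$, and its supremum norm can be made arbitrarily small. Since $\varpi(t)/t\to\infty$, we can arrange that its modulus of continuity is at most $2^{-k}\varpi$.

For fixed $n$, and all but countably many $s$, the map $E_n(\cdot,s)$ is continuous at $f^{(k)}$ in the uniform norm. So the measure estimate of Lemma 6 persists in a uniform neighbourhood of $f^{(k)}$. Take the later increments so small that $f=\lim f^{(k)}$ lies in all these neighbourhoods and $\|f-f^{(0)}\|_\infty\le1/2$.

Every interior point of the range of $f$ lies in the range of $f^{(k-1)}$ for large $k$. By the Borel–Cantelli lemma, almost every such point satisfies $|E_{n_k}(f,s)|>k$ for all large $k$. ∎

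## 6 Conclusions and Future Works

For Lipschitz symbols, Theorem 1 extends the all-$n$ estimate of [2] to indicator test functions, outside an exceptional set of thresholds whose size has the optimal order. The constant is absolute, but we have not computed its value.

The right-hand side of (2) cannot be replaced by $C\|f'\|_1/K$. For the indicator of a half-circle, every subinterval of $(0,1)$ contains an unbounded number of eigenvalues as $n\to\infty$ [6, Theorem 1.3]. Hence $E^*=\infty$ almost everywhere in $(0,1)$. Piecewise linear approximations of this indicator have $\|f'\|_1=2$, while $E^*>K$ on a set of measure close to $1$, for any prescribed $K$.

We do not know whether the decay $1/K$ persists for $f'\in L^p$ with $1<p<\infty$, or for $f'\in L\log L$. The case of block symbols also remains open, since Lemma 3 relies on scalar Wiener–Hopf factorization.
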